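\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\Gauss}{\mathrm{N}}
\title{A short proof of posterior normality for two-stage inference on multivariate binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate probit models are widely used for data on the presence or absence of many species. The bigMVP method of Chakraborty, Ou and Dunson fits them in two stages, first the regression coefficients and then the pairwise correlations, and is justified by a Bernstein--von Mises theorem for each stage. We give one short, self-contained proof of both theorems. A single law of large numbers makes the problem deterministic, compactness bounds the likelihood by a Gaussian kernel, and dominated convergence finishes the argument. No third derivatives, equi-Lipschitz estimates or existing theorems on posterior asymptotics are used. In the second stage the proof needs neither convexity nor a rate of convergence for the first stage. It gives almost sure convergence, includes the posterior mean and variance, and closes a gap in the original argument.
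\end{abstract}

\section{Introduction}

Ecological surveys can record thousands of species at each site, and a central question is which species occur together once the environment is accounted for \citep{warton}. The multivariate probit (MVP) model describes this dependence by a latent Gaussian correlation matrix. Exact Bayesian computation \citep{chib} becomes impractical with many outcomes, which has led to methods based on univariate and bivariate margins \citep{ting}. \citet{cod} proposed a Bayesian method of this kind, bigMVP. Their main theoretical result, Theorem 3.7, states that the second-stage posterior of a correlation is asymptotically Gaussian in total variation. Their Theorem 3.5 is the companion result for the first stage. All our references to that paper are to its arXiv version.

Both results are deduced there from Theorem 5 of \citet{miller}, cited as Theorem 3.2. That theorem rests in turn on an abstract Laplace approximation and on a result about uniform convergence of derivatives. Applying it requires third-derivative bounds and convexity in each stage, along with equi-Lipschitz estimates to handle the estimated regression coefficients. In the second stage, convexity is verified only near the true correlation, whereas Miller's theorem requires it on the whole parameter space. The posterior mass away from the truth is thus left uncontrolled, and global convexity can fail; see Section \ref{sec:aux}.

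Other general results leave similar work to be done. Theorem 4 of \citet{miller} assumes a quadratic expansion and a well-separated maximum. The theorems of \citet{pompe} and \citet{frazier} on modular posteriors also take separation as a hypothesis. Short arguments exist for concave log-likelihoods \citep{hjort,brunel}, but they do not cover the second stage.

In this article, we derive both theorems from one proposition about responses with finitely many values. The point is to work with square roots of the cell probabilities. Unlike their logarithms, these are jointly continuous in the covariates, the first-stage output and the correlation, up to and including $\pm1$. Weak convergence of the empirical distribution then lets us pass to the limit along any convergent sequence of parameters, even one chosen using the data. The estimated coefficients therefore need no separate treatment, and a Gaussian bound on the whole likelihood follows by examining two kinds of sequence. The proof uses only the strong law, Taylor's theorem, dominated convergence and the formula of \citet{plackett}.

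The ingredients are classical, and our contribution is the way they are combined here. Compactness arguments for consistency go back to \citet{wald}, and the square-root bound on a log-likelihood ratio is used by \citet{geer}, among others. Our law of large numbers follows \citet{varadarajan} and, for convergent designs, \citet{jennrich}. \citet{dolgikh} also exploit a finite outcome set to prove consistency in probit models. The final integration is Laplace's method, as in \citet{walker} and \citet{miller}; the latter also argues along a fixed data sequence.

\section{bigMVP}

The MVP model takes independent $z_i\sim\Gauss(B^\T x_i,\Sigma)$, where $x_i\in\RR^p$, $B=(\beta_1,\ldots,\beta_q)$ and $\Sigma=(\sigma_{jk})$ is a correlation matrix. Only the signs $r_{ij}\in\{-1,1\}$ of the $z_{ij}$ are observed. We write $\phi,\Phi$ for the standard Gaussian density and distribution function, and $\phi(a,b;\rho),\Phi(a,b;\rho)$ for their bivariate versions with correlation $\rho$. The $\Gauss(0,V)$ density is $\phi_V$, and $\|\cdot\|_1$ is the $L^1$ norm.

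\subsection{First-stage inference}

For outcome $j$, with prior density $\Pi_j$, set
\[
\ell_j(\beta)=\sum_{i=1}^n\log\Phi(r_{ij}x_i^\T\beta),\qquad
\Pi_j^*(\beta)=e^{\ell_j(\beta)}\Pi_j(\beta)/d_n,
\]
where $d_n$ is the normalizing constant. This posterior is summarized by a Laplace approximation $\Gauss(\hat\beta_j,H_j)$.

\subsection{Second-stage inference}

Fix $j\ne k$. Let $\eta=(b_j,b_k,A_j,A_k)$ consist of two vectors and two positive semidefinite matrices, and put $v_l=(1+x^\T A_lx)^{1/2}$. Averaging the bivariate probit probabilities over independent $\beta_l\sim\Gauss(b_l,A_l)$, $l=j,k$, gives
\begin{equation}\label{eq:cell}
f_{\sigma,\eta}(x,r)=\Phi\left(\frac{r_jx^\T b_j}{v_j},\frac{r_kx^\T b_k}{v_k};\frac{r_jr_k\sigma}{v_jv_k}\right),\qquad r=(r_j,r_k)\in\{-1,1\}^2.
\end{equation}
With inputs $\hat\eta=(\hat\beta_j,\hat\beta_k,H_j,H_k)$ and prior density $\Pi_{jk}$, the second stage sets
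\[
\ell_{jk}(\sigma)=\sum_{i=1}^n\log f_{\sigma,\hat\eta}\{x_i,(r_{ij},r_{ik})\},\qquad
\Pi^*_{jk}(\sigma)\propto e^{\ell_{jk}(\sigma)}\Pi_{jk}(\sigma).
\]
The method reports the mean $\hat\sigma_{jk}$ and variance $s_{jk}^2$ of $\Pi^*_{jk}$.

\section{Theory}\label{sec:theory}

We let $n\to\infty$ with $p$, $j$ and $k$ fixed. Only two columns of the data are involved, so $q$ may grow arbitrarily.

\subsection{Assumptions}

\begin{assumption}[Regularity]\label{as:reg}
The data follow an MVP model with true parameters $\beta_j^*,\beta_k^*\in\RR^p$ and $\sigma_{jk}^*\in(-1,1)$.
\end{assumption}

\begin{assumption}[Prior support]\label{as:prior}
The priors $\Pi_j,\Pi_k$ on $\RR^p$ and $\Pi_{jk}$ on $(-1,1)$ are probability densities, each continuous and positive at the true value of its parameter.
\end{assumption}

\begin{assumption}[Design matrix]\label{as:design}
The $x_i$ lie in a compact set $\mathcal X$, their empirical distribution converges weakly to a distribution $G$, and $\int xx^\T dG$ is nonsingular.
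\end{assumption}

These follow from Assumptions 3.1--3.4 of \citet{cod}. We do not need their bound on the coefficient space; a prior on a bounded set is simply extended by zero.

\subsection{Analysis common to both stages}

Let $K\subset\RR^d$ be a closed ball with $\theta^*$ in its interior. For $\theta\in K$, $\eta$ in a metric space and $x\in\mathcal X$, let $f_{\theta,\eta}(x,\cdot)$ be a probability vector on a finite set $\mathcal R$. Suppose the responses $r_i\in\mathcal R$ are independent with probabilities $f^*(x_i,\cdot)$, where $f^*=f_{\theta^*,\eta^*}$. Write
\[
P_n\psi=\frac1n\sum_{i=1}^n\psi(x_i,r_i),\qquad
P\psi=\int\sum_r\psi(x,r)f^*(x,r)\,dG(x).
\]
Primes denote derivatives in $\theta$, and $U=f'_{\theta^*,\eta^*}/f^*$ is the score. We use three conditions.
\begin{itemize}
\item[\bf A)] $f$ is jointly continuous in $(\theta,\eta,x)$.
\item[\bf B)] For $\theta$ in the interior of $K$, $f$ is positive, and $f',f''$ exist and are jointly continuous.
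\item[\bf C)] $R=P(UU^\T)$ is positive definite, and for every $\theta\in K\setminus\{\theta^*\}$,
\[
h(\theta)=\int\sum_r\left(\sqrt{f_{\theta,\eta^*}}-\sqrt{f^*}\right)^2dG>0.
\]
\end{itemize}

\begin{proposition}\label{prop}
Under Assumption \ref{as:design} and Conditions A--C, there is an event of probability one on which the following holds for every sequence $\eta_n\to\eta^*$. Put $L_n(\theta)=nP_n\log f_{\theta,\eta_n}$, and let $\tilde\theta_n$ maximize the continuous function $e^{L_n}$ over $K$.
\begin{itemize}
\item[(i)] $\tilde\theta_n\to\theta^*$, and $L_n'(\tilde\theta_n)=0$ for large $n$. Also, $-L_n''(\theta_n)/n\to R$ whenever $\theta_n\to\theta^*$.
\item[(ii)] There is $c>0$ such that, for all large $n$ and all $\theta\in K$,
\[
L_n(\theta)-L_n(\tilde\theta_n)\le-cn\|\theta-\tilde\theta_n\|^2.
\]
\item[(iii)] Let $\Pi\ge0$ be integrable on $K$ and continuous at $\theta^*$. Define
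\[
\gamma_n(t)=\Pi(\tilde\theta_n+t/\sqrt n)\exp\{L_n(\tilde\theta_n+t/\sqrt n)-L_n(\tilde\theta_n)\}
\]
if $\tilde\theta_n+t/\sqrt n\in K$, and $\gamma_n(t)=0$ otherwise. Then
\[
\int(1+\|t\|^2)\left|\gamma_n(t)-\Pi(\theta^*)e^{-t^\T Rt/2}\right|dt\to0.
\]
\end{itemize}
\end{proposition}

The event does not depend on the sequence $\eta_n$, so that sequence may be computed from the same data.

\subsection{First-stage analysis}

The first-stage score and information are
\[
U_j=\frac{r_j\phi(x^\T\beta_j^*)}{\Phi(r_jx^\T\beta_j^*)}\,x,\qquad
R_j=P(U_jU_j^\T)=\int\frac{\phi(x^\T\beta_j^*)^2\,xx^\T}{\Phi(x^\T\beta_j^*)\Phi(-x^\T\beta_j^*)}\,dG.
\]

\begin{theorem}\label{thm:first}
Under Assumptions \ref{as:reg}--\ref{as:design}, the following hold almost surely. For large $n$, $\ell_j$ has a unique maximizer $\tilde\beta_j$, and $\ell_j'(\tilde\beta_j)=0$. Moreover $\tilde\beta_j\to\beta_j^*$, $\ell_j(\tilde\beta_j)/n\to P\log\Phi(r_jx^\T\beta_j^*)$, and
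\[
d_n\sim\frac{e^{\ell_j(\tilde\beta_j)}\Pi_j(\beta_j^*)}{|R_j|^{1/2}}\left(\frac{2\pi}{n}\right)^{p/2},\qquad
\|g_{nj}-\phi_{R_j^{-1}}\|_1\to0,
\]
where $g_{nj}$ is the density of $\sqrt n(\beta_j-\tilde\beta_j)$ under $\Pi_j^*$.
\end{theorem}

This contains Theorem 3.5 of \citet{cod}. The stationarity equation is printed there for the limiting log-likelihood, but the sample version is the one supplied by their proof.

The Laplace approximation can be taken in two ways:
\begin{itemize}
\item[(a)] $\hat\beta_j=\tilde\beta_j$ and $H_j=\{-\ell_j''(\hat\beta_j)\}^{-1}$;
\item[(b)] $\hat\beta_j$ maximizes $\ell_j+\log\Pi_j$ and $H_j=\{-(\ell_j+\log\Pi_j)''(\hat\beta_j)\}^{-1}$.
\end{itemize}
The bigMVP algorithm uses (b). Assumption \ref{as:prior} alone does not make this version well defined. For (b) we therefore understand that $\Pi_j$ is bounded, as it must be for a mode to exist on a bounded coefficient space, and twice continuously differentiable near $\beta_j^*$.

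\begin{lemma}\label{lem:inputs}
Under Assumptions \ref{as:reg}--\ref{as:design}, almost surely, either version is defined for large $n$ and satisfies $\hat\beta_j-\tilde\beta_j=O(1/n)$ and $nH_j\to R_j^{-1}$.
\end{lemma}

\subsection{Second-stage analysis}

In \eqref{eq:cell}, the true probabilities $f^*$ correspond to $\sigma_{jk}^*$ and $\eta^*=(\beta_j^*,\beta_k^*,0,0)$. The score and information are
\[
U_{jk}=\frac{r_jr_k\,\phi(x^\T\beta_j^*,x^\T\beta_k^*;\sigma_{jk}^*)}{f^*(x,r)},\qquad
R_{jk}=P(U_{jk}^2)=-P(\log f)''_{\sigma_{jk}^*,\eta^*}.
\]
The score has mean zero at each $x$, so $R_{jk}$ is also the limit of its average variance.

\begin{theorem}\label{thm:second}
Let Assumptions \ref{as:reg}--\ref{as:design} hold, with inputs (a) or (b). Almost surely, for large $n$, $\ell_{jk}$ has a unique maximizer $\tilde\sigma_{jk}$ in $(-1,1)$, which solves $\ell_{jk}'(\tilde\sigma_{jk})=0$. If $g_{njk}$ is the density of $\sqrt n(\sigma_{jk}-\tilde\sigma_{jk})$ under $\Pi_{jk}^*$, then almost surely
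\[
\tilde\sigma_{jk}\to\sigma_{jk}^*,\qquad
\|g_{njk}-\phi_{R_{jk}^{-1}}\|_1\to0,\qquad
\sqrt n(\hat\sigma_{jk}-\tilde\sigma_{jk})\to0,\qquad
ns_{jk}^2\to R_{jk}^{-1}.
\]
More generally, for any inputs with $\hat\eta\to\eta^*$, almost surely or in probability, the conclusions hold in the same sense.
\end{theorem}

The first two limits give Theorem 3.7 of \citet{cod}, which asserts convergence in probability. Their proof plugs in $\tilde\beta_j,\tilde\beta_k$ and takes $H_j,H_k\to0$ as given. Our last sentence covers that setting with no further condition on the priors.

Their coverage results follow by the usual two-step expansion \citep{murphy}. Let $Q_l=-P(\partial^2\log f/\partial\sigma\,\partial b_l^\T)$, evaluated at the truth, and set
\[
\xi=Q_jR_j^{-1}U_j+Q_kR_k^{-1}U_k,\qquad
\tau_{jk}=R_{jk}^{-1}+R_{jk}^{-2}P(\xi^2).
\]
Expanding the square recovers their formula for $\tau_{jk}$.

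\begin{corollary}\label{cor}
Under Assumptions \ref{as:reg}--\ref{as:design}, with inputs (a) or (b),
\[
\sqrt n(\hat\beta_j-\beta_j^*)\xrightarrow{d}\Gauss(0,R_j^{-1}),\qquad
\sqrt n(\hat\sigma_{jk}-\sigma_{jk}^*)\xrightarrow{d}\Gauss(0,\tau_{jk}),
\]
and likewise for $\tilde\beta_j$ and $\tilde\sigma_{jk}$. Let $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha/2)$. The interval $\hat\beta_{j,m}\pm z\{(R_j^{-1})_{mm}/n\}^{1/2}$ has limiting coverage $1-\alpha$. The interval $\hat\sigma_{jk}\pm z(nR_{jk})^{-1/2}$ has limiting coverage
\[
2\Phi\{z(R_{jk}\tau_{jk})^{-1/2}\}-1\le1-\alpha.
\]
Equality holds if and only if $P(\xi^2)=0$, and in particular when $\sigma_{jk}^*=0$.
\end{corollary}

The strict undercoverage stated in their Theorem 3.9 thus requires $P(\xi^2)>0$.

\section{Discussion}

Once the likelihood is viewed as a continuous function of the first-stage output, the second stage is no harder than the first. Posterior normality needs only consistency of that output. Its sampling error matters for the location of the posterior, and hence for coverage. The compactness argument does not provide an explicit value of $c$, so finite-sample error bounds, or a growing number of covariates, would require quantitative estimates.

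\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
Section \ref{sec:proofs} below proves every result of Section \ref{sec:theory}. Section \ref{sec:aux} shows that the second-stage log-likelihood need not be concave.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop}}

Let $W=\mathcal X\times\mathcal R$ and fix $\psi\in C(W)$. The strong law for uniformly bounded independent variables gives $P_n\psi-E(P_n\psi)\to0$ almost surely, and Assumption \ref{as:design} gives $E(P_n\psi)\to P\psi$. Discard the exceptional sets for a countable dense subset of $C(W)$. Since $P_n$ and $P$ are probability measures, on the remaining event
\begin{equation}\label{eq:lln}
P_n\psi_n\to P\psi\quad\text{whenever }\psi_n\to\psi\in C(W)\text{ uniformly}.
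\end{equation}
The same holds along subsequences. As $W$ is compact, \eqref{eq:lln} applies to $\psi_n=\Psi(\theta_n,\eta_n,\cdot)$ whenever $\Psi$ is jointly continuous and $(\theta_n,\eta_n)$ converges within its domain. Fix a data sequence in this event. The rest of the proof is deterministic.

\medskip\noindent{\bf Part (i).}
Let $\theta_n\to\theta\in K$. The inequality $\log u\le2(\sqrt u-1)$ and \eqref{eq:lln} give
\begin{equation}\label{eq:far}
\frac{L_n(\theta_n)-L_n(\theta^*)}{n}
\le2P_n\sqrt{\frac{f_{\theta_n,\eta_n}}{f_{\theta^*,\eta_n}}}-2
\;\longrightarrow\;2P\sqrt{\frac{f_{\theta,\eta^*}}{f^*}}-2=-h(\theta).
\end{equation}
The denominators are positive by Condition B, and the numerators may vanish. For $\theta_n=\tilde\theta_n$ the left side is nonnegative, so by Condition C the only possible limit point of $\tilde\theta_n$ is $\theta^*$. Hence $\tilde\theta_n\to\theta^*$, and eventually $\tilde\theta_n$ is interior and $L_n'(\tilde\theta_n)=0$.

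If $\theta_n\to\theta^*$, then \eqref{eq:lln} applied to $(\log f)''$ gives
\[
-L_n''(\theta_n)/n\to P(UU^\T)-\int\sum_rf''_{\theta^*,\eta^*}\,dG=R,
\]
because $\sum_rf=1$. Taylor's theorem with Lagrange remainder therefore shows that
\begin{equation}\label{eq:near}
L_n(\theta_n)-L_n(\tilde\theta_n)=-\frac n2(\theta_n-\tilde\theta_n)^\T\{R+o(1)\}(\theta_n-\tilde\theta_n)\quad\text{whenever }\theta_n\to\theta^*.
\end{equation}

\medskip\noindent{\bf Part (ii).}
If the claim fails, then along a subsequence there are $\theta_n\in K\setminus\{\tilde\theta_n\}$ with
\[
J_n=\frac{L_n(\tilde\theta_n)-L_n(\theta_n)}{n\|\theta_n-\tilde\theta_n\|^2}\to0.
\]
By compactness we may assume $\theta_n\to\theta$. If $\theta\ne\theta^*$, then $L_n(\tilde\theta_n)\ge L_n(\theta^*)$ and \eqref{eq:far} give $\liminf J_n\ge h(\theta)/\|\theta-\theta^*\|^2>0$. If $\theta=\theta^*$, then \eqref{eq:near} gives $\liminf J_n\ge\lambda_{\min}(R)/2>0$. Either case is a contradiction.

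\medskip\noindent{\bf Part (iii).}
By \eqref{eq:near}, $\gamma_n(t)\to\Pi(\theta^*)e^{-t^\T Rt/2}$ for each $t$. Choose $\delta,M>0$ so that $\Pi\le M$ within distance $2\delta$ of $\theta^*$. For large $n$, part (ii) gives $\gamma_n(t)\le Me^{-c\|t\|^2}$ on $\|t\|\le\delta\sqrt n$. Dominated convergence proves the claim with $\gamma_n$ truncated to this set. By (ii) again, the discarded part satisfies
\[
\int_{\|t\|>\delta\sqrt n}(1+\|t\|^2)\gamma_n(t)\,dt
\le\{1+n\operatorname{diam}(K)^2\}\,n^{d/2}e^{-c\delta^2n}\int_K\Pi\to0.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:first}}

Take $f_\beta(x,r)=\Phi(rx^\T\beta)$, with no $\eta$, and let $K$ be the closed unit ball about $\beta_j^*$. This function is smooth and positive, giving Conditions A and B. For each $v\ne0$, Assumption \ref{as:design} gives $G(x^\T v\ne0)>0$. Condition C follows because $\Phi'=\phi>0$.

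Let $\tilde\beta_j$ maximize $\ell_j$ over $K$. Proposition \ref{prop} applies, and it remains to control the complement of $K$. The function $\ell_j$ is concave, since
\[
(\log\Phi)''(u)=-\frac{\phi(u)}{\Phi(u)^2}\int_{-\infty}^u\Phi(w)\,dw<0.
\]
For large $n$ it is thus nonincreasing along each ray from its stationary point $\tilde\beta_j$, and each such ray leaves $K$ at distance at least $1/2$. Part (ii) now yields
\begin{equation}\label{eq:global}
\ell_j(\beta)-\ell_j(\tilde\beta_j)\le-cn\min(\|\beta-\tilde\beta_j\|^2,1/4),\qquad\beta\in\RR^p.
\end{equation}
So $\tilde\beta_j$ is the unique global maximizer. Dropping the restriction to $K$ in $\gamma_n$ adds mass at most $n^{p/2}e^{-cn/4}$. The unrestricted function therefore converges in $L^1$ to $\Pi_j(\beta_j^*)e^{-t^\T R_jt/2}$. Its integral is $n^{p/2}e^{-\ell_j(\tilde\beta_j)}d_n$, and normalizing it gives $g_{nj}$. This proves both displayed conclusions. The limit of $\ell_j(\tilde\beta_j)/n$ follows from \eqref{eq:lln}.\qed

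\subsection{Proof of Lemma \ref{lem:inputs}}

Version (a) is immediate from part (i) of the proposition. For (b), by \eqref{eq:global}, every $\beta$ with $\Pi_j^*(\beta)\ge\Pi_j^*(\tilde\beta_j)$ satisfies
\[
cn\min(\|\beta-\tilde\beta_j\|^2,1/4)\le\log\Pi_j(\beta)-\log\Pi_j(\tilde\beta_j).
\]
The right side is bounded above for large $n$. All such $\beta$ therefore lie within $O(n^{-1/2})$ of $\tilde\beta_j$, where $\log\Pi_j$ has two bounded derivatives. Hence a mode exists, and at the mode the right side is $O(\|\hat\beta_j-\tilde\beta_j\|)$. This gives $\hat\beta_j-\tilde\beta_j=O(1/n)$, and part (i) gives $nH_j\to R_j^{-1}$.\qed

\subsection{Proof of Theorem \ref{thm:second}}

We check the three conditions for \eqref{eq:cell} on $K=[-1,1]$. The formula of \citet{plackett} states that, for $|\rho|<1$,
\begin{equation}\label{eq:plackett}
\Phi(a,b;\rho)=\Phi(a)\Phi(b)+\int_0^\rho\phi(a,b;w)\,dw.
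\end{equation}
It is obtained by integrating the identity $\partial_\rho\phi=\partial_a\partial_b\phi$.

\medskip\noindent{\bf Condition A.}
The integrand is at most $(2\pi)^{-1}(1-w^2)^{-1/2}$, which is integrable on $(-1,1)$. So \eqref{eq:plackett} extends continuously to $\RR^2\times[-1,1]$. Since $v_j,v_k\ge1$, the function $f$ extends continuously to $\sigma=\pm1$, where it remains a probability vector.

\medskip\noindent{\bf Condition B.}
For $|\sigma|<1$, $f$ is an orthant probability of a nondegenerate Gaussian vector, hence positive. It is smooth by \eqref{eq:plackett}.

\medskip\noindent{\bf Condition C.}
The integrand is positive, so $f_{\sigma,\eta^*}\{x,(1,1)\}$ is strictly increasing in $\sigma\in[-1,1]$ for each $x$, and $U_{jk}$ never vanishes.

\medskip
Suppose $\hat\eta\to\eta^*$ almost surely, as is the case for (a) and (b) by Theorem \ref{thm:first} and Lemma \ref{lem:inputs}. Apply Proposition \ref{prop} with $\eta_n=\hat\eta$. Parts (i) and (ii) give the assertions about $\tilde\sigma_{jk}$. Dividing $\gamma_n$ by its integral in (iii) gives
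\[
\int(1+t^2)\,|g_{njk}(t)-\phi_{R_{jk}^{-1}}(t)|\,dt\to0.
\]
This proves convergence in total variation. It also proves the last two limits, since $g_{njk}$ has mean $\sqrt n(\hat\sigma_{jk}-\tilde\sigma_{jk})$ and variance $ns_{jk}^2$.

If $\hat\eta\to\eta^*$ only in probability, every subsequence has a further subsequence on which it converges almost surely, and the argument applies there. The limits then hold in probability, and $\tilde\sigma_{jk}$ exists as stated with probability tending to one.\qed

\subsection{Proof of Corollary \ref{cor}}

Across observations, the vectors $(U_j,U_k,U_{jk})$ are independent, centered and uniformly bounded, and their average covariance converges to their covariance under $P$. By Lindeberg's theorem, $\sqrt nP_n(U_j,U_k,U_{jk})$ is asymptotically Gaussian with that covariance.

Apply the mean value theorem to each coordinate of the score equations, treating the second-stage score as a function of $(\sigma,\eta)$. The averaged derivatives converge by \eqref{eq:lln}, and $\sqrt nH_l\to0$ by Lemma \ref{lem:inputs}. Hence
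\begin{align*}
\{R_l+o(1)\}\sqrt n(\tilde\beta_l-\beta_l^*)&=\sqrt nP_nU_l,\qquad l=j,k,\\
\{R_{jk}+o(1)\}\sqrt n(\tilde\sigma_{jk}-\sigma_{jk}^*)&=\sqrt nP_nU_{jk}-\sum_{l=j,k}\{Q_l+o(1)\}\sqrt n(\hat\beta_l-\beta_l^*)+o(1).
\end{align*}
Lemma \ref{lem:inputs} and Theorem \ref{thm:second} let us exchange hats and tildes. Thus
\[
\sqrt n(\hat\sigma_{jk}-\sigma_{jk}^*)=R_{jk}^{-1}\sqrt nP_n(U_{jk}-\xi)+o_P(1).
\]
The product $f^*U_{jk}$ sums to zero over either one of $r_j,r_k$, while $U_l$ depends only on $(x,r_l)$. So $P(U_{jk}\xi)=0$, which gives the limiting variance $\tau_{jk}$. The coverage formulas follow.

Finally, at $\sigma=0$ and $A_j=A_k=0$ the second-stage score is
\[
\prod_{l=j,k}\frac{r_l\phi(x^\T b_l)}{\Phi(r_lx^\T b_l)}.
\]
If $\sigma_{jk}^*=0$, then $r_j$ and $r_k$ are independent given $x$, and each factor has mean zero at $b_l=\beta_l^*$. Differentiating one factor leaves the other unchanged, so $Q_j=Q_k=0$ and $\xi=0$.\qed

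\section{Auxiliary results}\label{sec:aux}

Take $\beta_j^*=\beta_k^*=0$. By \eqref{eq:plackett}, $f_{\sigma,\eta^*}=1/4+r_jr_k\arcsin(\sigma)/(2\pi)$, and the two responses agree with probability $a=1/2+\arcsin(\sigma_{jk}^*)/\pi$. Put $u=3\pi/4$ and $w=\pi/4$. By \eqref{eq:lln}, almost surely,
\[
\frac1n\ell_{jk}''(1/\sqrt2)\to2a\left(\frac1u-\frac1{u^2}\right)-2(1-a)\left(\frac1w+\frac1{w^2}\right).
\]
Since $u>1$, the limit is positive when $\sigma_{jk}^*$ is close enough to $1$. For such parameters, $-\ell_{jk}$ is nonconvex on $(-1,1)$ for all large $n$.

\end{document}
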